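# Discrimination-free Pricing with Many Privatized Attributes: Sample Exponents under Per-Attribute Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Insurance regulation protects several characteristics at once. Zhang, Liu and Shi learn a discrimination-free price from randomized responses by fitting one price per protected group and averaging. We ask how far this can be improved when each of $m$ binary attributes receives $\epsilon$-local privacy. We assume bounded claims, roughly balanced groups, and a rating class that overlaps every group. Write $\rho=\tanh(\epsilon/2)$. In the worst case over the reference distribution, consistent pricing takes $B^{m+o(m)}$ records. The base $B$ is $8$ for randomized response on the joint attribute, $1+\rho^{-2}$ for flipping each attribute separately, $4/(1+\rho^2)$ for the best non-interactive channels without shared randomness, and $4/(1+\rho)$ for the best protocol. The last lower bound allows full interaction, and one round of three-valued reports attains it. Learning all group prices has base at least $4/(1+\rho^2)$ under every protocol, so the price is exponentially cheaper than the quantities it averages. The same bases hold for the uniform reference, except under separate flips, where we locate the base only within a factor $5/4$.

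## 1 Introduction

The discrimination-free price of Lindholm et al. (2022) averages the expected claims of the protected groups, with weights that do not depend on the customer. Computing it requires data on group membership, which insurers may be unable to collect in the clear. Zhang, Liu and Shi, hereafter ZLS, address this with a third party that holds randomized responses. That party inverts the noise, fits a model for each group, and averages the fits. ZLS prove upper bounds for the fitted models and leave other privacy mechanisms to future work.

Their experiments protect one binary attribute. With $m$ such attributes there are $2^m$ intersectional groups. We give each attribute the guarantee that randomized response gives a single bit, and consider four scenarios:

1. **Joint randomized response:** the mechanism of ZLS is applied to the group label.
2. **Separate flips:** it is applied to each attribute independently.
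3. **Fixed channels:** any channels chosen in advance may be used.
4. **All protocols:** shared randomness and repeated interaction are also allowed.

The sample size needed for consistency grows like $B^m$. Table 1 gives $B$ under the assumptions of Section 3.

| Target | Joint response | Separate flips | Fixed channels | All protocols |
|---|---|---|---|---|
| All group prices | $8$ | $1+\rho^{-2}$ | $\frac4{1+\rho^2}$ | $\frac4{1+\rho^2}$ |
| Price, worst reference | $8$ | $1+\rho^{-2}$ | $\frac4{1+\rho^2}$ | $\frac4{1+\rho}$ |
| Price, uniform reference | $8$ | between $\max\{2/\rho,\rho^{-2}\}$ and $1+\rho^{-2}$ | $\frac4{1+\rho^2}$ | $\frac4{1+\rho}$ |

*Table 1: Critical bases, with $\rho=\tanh(\epsilon/2)$.*

Our contributions are as follows.

1. Under separate flips, inverting the noise estimates the group prices optimally up to an absolute constant (Theorem 4.2).
2. Diverting a small part of the budget to one noisy parity bit saves an exponential factor. No fixed channels have a smaller base, even for the price alone (Theorem 4.4).
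3. A public random seed saves a further exponential factor, and interaction cannot lower the base again. This result extends to general privacy metrics (Theorem 4.5).
4. No method that first learns all group prices can reach the optimal base (Theorem 4.6).

## 2 Background and Related Work

### 2.1 Privacy for Several Attributes

Per-attribute privacy is metric privacy (Chatzikokolakis et al., 2013) for the Hamming distance; see also Ghazi et al. (2023). Amorino and Gloter (2025) study separately privatized components and show that their privacy costs multiply. Our $\rho^{-2m}$ bound is an instance of this effect. Population recovery (Polyanskiy et al., 2017) also uses flipped strings, but seeks additive accuracy for arbitrary distributions. Pricing a group requires relative accuracy for probabilities of order $2^{-m}$.

Our parity bit is the Hadamard device used by Acharya et al. (2019). The pointwise bound in Lemma A.1 is familiar from information leakage (Alvim et al., 2011).

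### 2.2 Lower Bounds for Adjusted Means

The discrimination-free price is a covariate-adjusted mean. Zeng et al. (2024) study such means with many categories and no privacy, using moment matching as in Wu and Yang (2016).

The closest lower bound is that of Issartel (2026). It uses moment matching and paired perturbations for additive functionals under non-interactive local privacy. We use both ideas. In our setting, however, the likelihood ratio of a report can be as large as $e^{\epsilon m}$, and protocols may be fully interactive. We handle interaction through the standard product form of transcript probabilities, which Barnes et al. (2020) use to bound Fisher information.

Under ordinary local privacy, shared randomness helps testing but not learning (Acharya et al., 2022). We find a related separation for consistent estimation of a price.

## 3 Preliminaries & Problem Formulation

Let $(X_i,Y_i,D_i)$, $i\le n$, be i.i.d., with $Y\in[0,1]$, $D\in\mathcal D$ and $k=|\mathcal D|\ge2$. The feature space has at least two points. Fix a rating class $x$.

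**Definition 3.1 (Prices).** The group prices are $\mu(x,d)=\mathbb E[Y\mid X=x,D=d]$. For a known reference distribution $P^*$, the discrimination-free price is
$$h^*(x)=\sum_dP^*(d)\,\mu(x,d).$$

**Assumption A (Balance and overlap).** For every $d$, $\mathbb P(D=d)\le2/k$ and $\mathbb P(X=x,D=d)\ge1/(4k)$.

**Definition 3.2 (Private protocol).** All pairs $(X_i,Y_i)$ and a random seed are public. In each of finitely many steps, a policyholder selected from the public record posts a message from a countable set. The message may depend on that person's attribute and private randomness, and on everything public.

For a metric $\Delta$ on $\mathcal D$, the protocol is *$\Delta$-private* if changing one $D_i$ from $d$ to $d'$ multiplies the probability of any transcript by at most $e^{\Delta(d,d')}$. The seed and all other data are held fixed in this comparison.

Unless stated otherwise, $\mathcal D=\{\pm1\}^m$ and $\Delta$ is $\epsilon$ times the Hamming distance. Put $\pi=e^\epsilon/(1+e^\epsilon)$, so that $\rho=2\pi-1$. The first three scenarios are defined as follows.

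- Joint response reports $S=D$ with probability $e^\epsilon/(k-1+e^\epsilon)$, and otherwise a uniformly chosen different label.
- Separate flips report each bit correctly with probability $\pi$, independently.
- With fixed channels, each person sends one report through a $\Delta$-private channel determined by $i$ and $(X_i,Y_i)$.

**Definition 3.3 (Minimax errors).** For each scenario, let
$$\mathcal E_{\rm grp}=\inf\sup_{\mathbb P}\max_d\mathbb E|\hat\mu(x,d)-\mu(x,d)|,\qquad \mathcal E(P^*)=\inf\sup_{\mathbb P}\mathbb E|\hat h-h^*(x)|.$$
The infima run over the permitted protocols and all estimators. The suprema run over laws satisfying Assumption A. Write $\mathcal E_{\rm unif}$ for uniform $P^*$, and $\mathcal E_{\rm ref}=\sup_{P^*}\mathcal E(P^*)$.

Averaging the estimated group prices shows that
$$\mathcal E_{\rm unif}\le\mathcal E_{\rm ref}\le\mathcal E_{\rm grp}.\tag{1}$$

Fix $\epsilon$, let $m\to\infty$, and take $n=\lfloor B^m\rfloor$. An error has *critical base* $B^*$ if it tends to zero for $B>B^*$ and stays bounded away from zero for $1\le B<B^*$. We abbreviate
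$$N_1=(1+\rho^{-2})^m,\qquad N_2=\Big(\frac4{1+\rho^2}\Big)^m.$$
The constant $C$ and those hidden in $\asymp,\lesssim,\gtrsim$ are absolute. All proofs are in the appendix.

## 4 Discrimination-free Pricing

### 4.1 Pricing under Randomized Response

Our upper bounds start from one estimator.

**Lemma 4.1.** *Fix $d$. Suppose each report $z_i$ is drawn from the same channel given $D_i$. Suppose $\mathbb E[g_d(z)\mid D]=\mathbf 1\{D=d\}$, and $\mathbb E g_d(z)^2\le v$ when $D$ is uniform. Set*
$$\hat e(d)=\frac kn\sum_i\mathbf 1\{X_i=x\}g_d(z_i),\qquad \hat u(d)=\frac kn\sum_iY_i\mathbf 1\{X_i=x\}g_d(z_i).$$
*Under Assumption A, the ratio $\hat u(d)/\max\{\hat e(d),1/4\}$ estimates $\mu(x,d)$ with mean absolute error at most $12k\sqrt{v/n}$.*

When $g_d$ is a row of the inverse transition matrix, $\hat u/\hat e$ is the noise-corrected least-squares fit that the approach of ZLS gives for one rating class.

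**Theorem 4.2.** *Under separate flips:*

*(a) For all $m,n,\epsilon$, we have $\mathcal E_{\rm ref}\asymp\mathcal E_{\rm grp}\asymp\min\{1,\sqrt{N_1/n}\}$.*

*(b) For all $m,n,\epsilon$, we have $\mathcal E_{\rm unif}\gtrsim\min\{1,\rho^{-m}/\sqrt n\}$. This order is attained when $n\ge2$ and $n\ge CN_1\ln^2n$.*

*(c) For fixed $\epsilon$ and $B<2/\rho$, $\mathcal E_{\rm unif}$ stays bounded away from zero as $m\to\infty$ with $n\le B^m$.*

**Remark 1.** The hard reference in (a) is a point mass, which charges everyone the price of one base group.

**Remark 2.** The lower bounds also cover every scheme that sends each attribute once through its own $\epsilon$-private channel. As is well known, such a channel $Q_\pm$ is a post-processing of a flip: $Q_\pm=\pi K_\pm+(1-\pi)K_\mp$, where $K_\pm=(\pi Q_\pm-(1-\pi)Q_\mp)/\rho$ are probability laws.

**Proposition 4.3.** *Under joint randomized response, all three errors have critical base $8$.*

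### 4.2 Pricing under Fixed Channels

Separate flips erase high-order interactions. One more bit recovers them. For $m\ge2$, the *parity channel* releases:

1. separate flips $S$ of $D$ at level $(1-1/m)\epsilon$;
2. a uniformly random set $A\subseteq[m]$, drawn by the policyholder;
3. a randomized response $b$ of the parity $\chi_A(D)=\prod_{l\in A}D_l$ at level $\epsilon/m$.

The two levels sum to $\epsilon$, so the channel is $\Delta$-private.

**Theorem 4.4.** *Let $m\ge2$. For fixed channels:*

*(a) The parity channel gives $\mathcal E_{\rm grp}\le12e^{\epsilon/2}\rho^{-1}m\sqrt{N_2/n}$.*

*(b) If $j\ge2$ is even and $n\le N_2k^{-2/j}/2$, then $\mathcal E_{\rm unif}\ge25^{-j}/10-k^{-1/2}$.*

### 4.3 Pricing under Arbitrary Protocols

An average can be estimated from a few of its terms. A public seed can select these terms, and the channel can then be concentrated on them.

Let $\Delta$ be any metric on a finite set $\mathcal D$, with smallest positive distance $\epsilon_0$. Define
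$$M(d)=\sum_{d'}e^{-\Delta(d,d')},$$
with extremes $M_{\min}$ and $M_{\max}$. The *channel focused on $d_0$* has outputs $+,-,0$:
$$Q(+\mid d)=\tfrac14e^{-\Delta(d,d_0)},\qquad Q(-\mid d)=\tfrac14e^{-\max\{\Delta(d,d_0),\,\epsilon_0\}}.$$
The remaining probability goes to $0$. The two displayed probabilities differ only at $d=d_0$.

**Theorem 4.5.** *Among all $\Delta$-private protocols:*

*(a) If $n\ge kM_{\max}$, then for every $P^*$ one round of focused channels, chosen by a public seed, gives*
$$\mathcal E(P^*)\le\frac{70}{1-e^{-\epsilon_0}}\Big(\frac{kM_{\max}}n\Big)^{1/4}.$$

*(b) If $j\ge2$ is even and $n\le k^{1-2/j}M_{\min}/20$, then $\mathcal E_{\rm unif}\ge25^{-j}/10-k^{-1/2}$.*

**Remark.** Suppose attribute $l$ has $k_l$ levels and budget $\epsilon_l$, so that $\Delta(d,d')=\sum_l\epsilon_l\mathbf 1\{d_l\ne d'_l\}$. Then $M$ is constant and
$$kM=\prod_l\frac{k_l}{\pi_l},\qquad \pi_l=\frac{e^{\epsilon_l}}{k_l-1+e^{\epsilon_l}}.$$
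This is the number of groups divided by the probability that separate randomized responses are all truthful. In the binary case with equal budgets, it is $(4/(1+\rho))^m$.

Returning to binary attributes, this saving is unavailable for the full set of group prices.

**Theorem 4.6.** *Among all protocols, $\mathcal E_{\rm grp}\gtrsim\min\{1,\sqrt{N_2/n}\}$.*

Table 1 follows from these results and (1). For each $B$ below the claimed base in Theorem 4.4 or 4.5, take $j$ fixed and sufficiently large.

## 5 Examples & Results

For every $0<\rho<1$,
$$\frac4{1+\rho}<\frac4{1+\rho^2}<\max\Big\{\frac2\rho,\frac1{\rho^2}\Big\}<1+\frac1{\rho^2}\le\frac54\max\Big\{\frac2\rho,\frac1{\rho^2}\Big\}.$$
Both exponential savings therefore hold for the uniform reference as well. The following table evaluates the bases at four noise levels used by ZLS.

| $\pi$ | Flips, worst reference | Flips, uniform reference (lower bound) | Fixed channels | All protocols |
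|---|---|---|---|---|
| 0.9 | 2.56 | 2.50 | 2.44 | 2.22 |
| 0.8 | 3.78 | 3.33 | 2.94 | 2.50 |
| 0.7 | 7.25 | 6.25 | 3.45 | 2.86 |
| 0.6 | 26.00 | 25.00 | 3.85 | 3.33 |

These are growth rates. For small $m$, constants and polynomial factors can outweigh them.

## 6 Discussion & Conclusion

With many protected attributes, the approach of ZLS can be improved exponentially in two places: the choice of channel, and the decision to learn every group price. Once both are changed, no protocol with the same per-attribute guarantee has a smaller base. The lower bounds assume a known mechanism, so they persist when its noise rate must be estimated.

The bounds allow arbitrary interactions among attributes, and a structured tariff may need much less data. The improved channels also require one party, such as the policyholder, to hold all of that person's attributes. We have not determined the base for separate flips with the uniform reference. It is the one inexact entry in Table 1.

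## A Lower Bound Tools

Write $\mathbb E_d$ for the uniform average over $\mathcal D$, $\langle f,g\rangle=\mathbb E_d fg$, and $\|f\|^2=\langle f,f\rangle$. On the cube, $T_\rho$ is the operator with $T_\rho\chi_A=\rho^{|A|}\chi_A$.

### A.1 What One Person Can Reveal

**Lemma A.1.** *Let $q>0$ satisfy $\mathbb E_dq=1$ and $q(d)\le e^{\Delta(d,d')}q(d')$. For any metric, $q(d)\le k/M(d)$. On the cube, also $\mathbb E_dq^2\le(1+\rho^2)^m$.*

*Proof.* The first claim follows from $k=\sum_{d'}q(d')\ge q(d)M(d)$.

Two positive numbers within a factor $e^\epsilon$ have the form $a(1\pm s)$ with $|s|\le\rho$. Their mean square is at most $(1+\rho^2)a^2$. Hence $\mathbb E_dq^2\le(1+\rho^2)\mathbb E_d\bar q^2$, where $\bar q$ averages out one coordinate. The function $\bar q$ satisfies the same ratio bounds in the other coordinates. Repeat $m$ times. ∎

### A.2 The Hard Family

Call $t:\mathcal D\to[-\frac12,\frac12]$ *admissible* if $\mathbb E_dt=0$. Fix $x'\ne x$. Under $\mathbb P_t$, let $D$ be uniform. Given $D=d$, let $W=(X,Y)$ equal $(x,1)$, $(x,0)$, $(x',0)$ with probabilities
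$$\frac{1+t(d)}4,\qquad\frac14,\qquad\frac{2-t(d)}4.$$
Assumption A holds, and
$$\mu(x,d)=\varphi(t(d)),\qquad\varphi(s)=1-\frac1{2+s}.$$
The law of $W$ does not depend on $t$. Given all the $W_i$, the $D_i$ are independent with laws $p_i(d)=(1+b_it(d))/k$. Here $b_i\in\{1,0,-\frac12\}$ is determined by $W_i$.

Let $z$ denote everything public. Given the $W_i$, the seed and the attributes $d_1,\dots,d_n$, the probability of the messages factors by sender as $\prod_if_i(z,d_i)$. By privacy, $q_i=f_i(z,\cdot)/\mathbb E_df_i(z,\cdot)$ satisfies Lemma A.1 for every possible transcript. The product form also shows that the $D_i$ are independent given $z$, with
$$\mathbb P_t(D_i=d\mid z)=\frac{p_i(d)q_i(d)}{1+b_i\langle q_i,t\rangle}\le\frac{3q_i(d)}k.\tag{2}$$

For $\psi$ with mean zero, the likelihood ratio of $z$ under $t+\xi\psi$ against $t$ is
$$\Lambda(\xi)=\prod_i(1+\xi\ell_i),\qquad \ell_i=\frac{b_i\langle q_i,\psi\rangle}{1+b_i\langle q_i,t\rangle}=\mathbb E_t[w_i(D_i)\mid z],\tag{3}$$
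where $w_i=b_i\psi/(1+b_it)$. Note that $|w_i|\le2|\psi|$ and $\sum_dp_i(d)w_i(d)=0$.

Say that $\psi$ is *$\tau$-hidden* if $\mathbb E_t|\Lambda(\xi)|^2\le e^{\tau|\xi|^2}$ for every admissible $t$ and every complex $\xi$. For a pair $c=\{d,d'\}$, put $\psi_c=(\mathbf 1_d-\mathbf 1_{d'})/4$.

For a channel $Q$, write $\bar Q=\mathbb E_dQ(\cdot\mid d)$ and
$$I_Q(\psi)=\sum_s\bar Q(s)\Big\langle\frac{Q(s\mid\cdot)}{\bar Q(s)},\psi\Big\rangle^2.$$
For separate flips, $I_Q(\psi)=\|T_\rho\psi\|^2$.

**Lemma A.2.** *(i) With fixed channels $Q_i$, every mean-zero $\psi$ is $\tau$-hidden for $\tau=2\sum_i\mathbb E\,I_{Q_i}(\psi)$, the expectation being over $W_i$.*

*(ii) Under any $\Delta$-private protocol, every $\psi_c$ is $\tau$-hidden for $\tau=5n/(kM_{\min})$.*

*Proof.* (i) The $\ell_i$ are independent and centered, so $\mathbb E_t|\Lambda|^2=\prod_i(1+|\xi|^2\mathbb E_t\ell_i^2)$. Given $W_i$, the report has density $1+b_i\langle q_i,t\rangle\ge\frac12$ with respect to $\bar Q_i$. Thus $\mathbb E_t[\ell_i^2\mid W_i]\le2I_{Q_i}(\psi)$.

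(ii) By (2), (3) and Lemma A.1,
$$\ell_i^2\le\tfrac14\mathbb P_t(D_i\in c\mid z)^2\le\frac3{2M_{\min}}\mathbb P_t(D_i\in c\mid z).$$
Therefore $0\le|1+\xi\ell_i|^2\le\mathbb E_t[G_i(D_i)\mid z]$, where
$$G_i(d)=1+2\,\mathrm{Re}(\xi)\,w_i(d)+\frac{3|\xi|^2}{2M_{\min}}\mathbf 1\{d\in c\}.$$
Multiply these inequalities. Using independence first given $z$, and then given the $W_i$,
$$\mathbb E_t|\Lambda(\xi)|^2\le\mathbb E_t\prod_iG_i(D_i)\le\Big(1+\frac{9|\xi|^2}{2kM_{\min}}\Big)^n.$$
The last step uses $p_i(c)\le3/k$. ∎

### A.3 Matching Moments

**Lemma A.3.** *Let $\psi$ be $\tau$-hidden with $0<\tau\le\frac14$, and let $t+\xi\psi$ be admissible for $\xi\in[-1,1]$. Suppose two laws for $\xi$ on $[-1,1]$ share their moments of order below $j$. Then the resulting laws of $z$ are within total variation $4\tau^{j/2}$.*

*Proof.* Write $\Lambda(\xi)=\sum_l\Lambda_l\xi^l$. Parseval's identity on the circle $|\xi|=\tau^{-1/2}$ gives $\sum_l\tau^{-l}\mathbb E_t\Lambda_l^2\le e$. Terms with $l<j$ cancel between the mixtures, and the other moments differ by at most $2$. The total variation is therefore at most
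$$\sum_{l\ge j}\mathbb E_t|\Lambda_l|\le\sqrt e\sum_{l\ge j}\tau^{l/2}\le4\tau^{j/2}.\qquad∎$$

For even $j$, give the point $-1+2i/j$ weight $2^{1-j}\binom ji$, for $0\le i\le j$. Let $\nu_+$ consist of the odd $i$ and $\nu_-$ of the even $i$. Both are symmetric probability laws.

The $j$th finite difference annihilates polynomials of degree below $j$, so these laws share their moments of order below $j$. The mean value formula for finite differences, with $\varphi^{(j)}(s)=-j!/(2+s)^{j+1}$, gives
$$\int\varphi(\pm\xi/4)\,d(\nu_+-\nu_-)\ge2^{1-j}\Big(\frac2j\Big)^j4^{-j}j!\Big(\frac49\Big)^{j+1}\ge\frac89\,25^{-j}.\tag{4}$$

For any two laws of $z$ at total variation distance $\mathrm{TV}$, and any numbers $h_\pm$, the triangle inequality gives
$$\mathbb E_+|\hat h-h_+|+\mathbb E_-|\hat h-h_-|\ge|h_+-h_-|(1-\mathrm{TV}).\tag{5}$$

**Lemma A.4.** *Fix a protocol and an even $j\ge2$. Suppose disjoint pairs $c$ cover at least half of $\mathcal D$, and each $\psi_c$ is $(k^{-2/j}/4)$-hidden. Then every estimator of the uniform-reference price has worst-case error at least $25^{-j}/10-k^{-1/2}$.*

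*Proof.* Take $t=\sum_c\xi_c\psi_c$, with the $\xi_c$ i.i.d. from $\nu_+$ or i.i.d. from $\nu_-$. This $t$ is always admissible. Change the law of one $\xi_c$ at a time and apply Lemma A.3 conditionally on the others. This gives
$$\mathrm{TV}\le\frac k2\cdot4\,(k^{-2/j}/4)^{j/2}\le\frac12.$$

Up to an additive constant, the price is $k^{-1}\sum_c[\varphi(\xi_c/4)+\varphi(-\xi_c/4)]$. By (4), its two prior means differ by at least $\frac49\,25^{-j}$. Its standard deviation is at most $k^{-1/2}$ under either prior. Apply (5) with $h_\pm$ equal to the prior means. ∎

## B Deferred Proofs

### B.1 Lemma 4.1 Proof

The means of $\hat e(d)$ and $\hat u(d)$ are $e(d)=k\,\mathbb P(X=x,D=d)\in[\frac14,2]$ and $u(d)=e(d)\mu(x,d)$. Each variance is at most $2k^2v/n$, by Assumption A. Since $\mu\in[0,1]$ and $e(d)\ge\frac14$,
$$\Big|\frac{\hat u(d)}{\max\{\hat e(d),1/4\}}-\mu(x,d)\Big|\le4|\hat u(d)-u(d)|+4|\hat e(d)-e(d)|.$$
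Take expectations and use $8\sqrt2<12$. ∎

### B.2 Theorem 4.2 Proof

**Step 1: Part (a).** Take $g_d(s)=\prod_l\frac12(1+s_ld_l/\rho)$. Its conditional mean is $\mathbf 1\{D=d\}$, and $k^2v=N_1$. Lemma 4.1 gives the upper bound.

For the lower bound, put $P^*$ on $d_0=(1,\dots,1)$. Let
$$K(d)=N_1^{-1}\prod_l(1+\rho^{-2}d_l),\qquad\psi=a(K-N_1^{-1}),\qquad a=\min\Big\{\frac14,\frac1{12}\sqrt{\frac{N_1}n}\Big\}.$$
Then $\psi$ is admissible, $\psi(d_0)\ge a/2$, and $\|T_\rho\psi\|^2\le a^2/N_1$. So $\psi$ is $\frac1{72}$-hidden. By Lemma A.3 with $j=1$, the laws at $t=0$ and $t=\psi$ have $\mathrm{TV}\le\frac12$. Since $\varphi'\ge4/25$ on $[-\frac12,\frac12]$, (5) gives an error $\gtrsim a$.

**Step 2: The lower bound in (b).** Compare $t=\frac14\chi_{[m]}$ with $t=(\frac14+a)\chi_{[m]}$, where $a=\min\{\frac14,\rho^{-m}/(12\sqrt n)\}$. The difference is again $\frac1{72}$-hidden. At $t=s\chi_{[m]}$ the price is $1-2/(4-s^2)$, whose derivative has magnitude at least $1/16$ on $[\frac14,\frac12]$. Apply Lemma A.3 and (5).

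**Step 3: The upper bound in (b).** Let $J=\lceil4\ln n\rceil$. Take disjoint folds of sizes $n_l=\lfloor n/(2(l+1)^2)\rfloor$ for $0\le l\le J$. Compute $V_0=\hat u$ on fold $0$ and $V_l=1-\hat e/2$ on fold $l\ge1$. Set
$$\hat h=\frac12\sum_{l=0}^J\mathbb E_d[V_0V_1\cdots V_l].$$
Since $0\le1-e(d)/2\le\frac78$, summing the geometric series bounds the bias by $(7/8)^J\le n^{-1/2}$.

Each $V_l(d)$ has variance at most $2N_1/n_l$. For $C$ large, therefore, $\mathbb EV_0(d)^2\le5$ and $\mathbb EV_l(d)^2\le0.8$ for $l\ge1$. For any fixed $f$ we have $\sum_dg_d(s)f(d)=T_\rho^{-1}f(s)$. As $\mathbb P(S=s)\le2/k$, it follows that
$$\mathrm{Var}\langle V_r,f\rangle\le2\rho^{-2m}\|f\|^2/n_r.$$
The Efron–Stein inequality over the folds now gives
$$\mathrm{Var}\big(\mathbb E_d[V_0\cdots V_l]\big)\le\sum_{r\le l}\frac{2\rho^{-2m}}{n_r}\cdot5\cdot0.8^{\,l-1}\lesssim(l+1)^3\,0.8^l\,\frac{\rho^{-2m}}n.$$
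The standard deviations sum to $O(\rho^{-m}/\sqrt n)$.

**Step 4: Part (c).** Choose $\delta\in(0,\frac12)$ with $B\rho^{1-2\delta}<2$. Let $\Pi$ project onto the $\chi_A$ with $|A|\ge(\frac12-\delta)m$, and let $H=I-\Pi$. By Lemma A.2(i), each $\Pi\mathbf 1_d/4$ is $\tau$-hidden with
$$\tau=B^m\rho^{(1-2\delta)m}/(8k).$$
This is exponentially small. Fix an even $j$ with $k\tau^{j/2}\to0$.

The $k\times k$ projection matrix $H$ has constant diagonal
$$\kappa=\mathbb P\big(\mathrm{Bin}(m,\tfrac12)<(\tfrac12-\delta)m\big)\le e^{-2\delta^2m}.$$
Its entries have magnitude at most $\kappa$, and each row has sum of squares $\kappa$. For independent centered $\xi_d\in[-1,1]$, Hoeffding's inequality gives
$$\mathbb P(\|H\xi\|_\infty>\kappa^{1/4})\le2k\exp(-\kappa^{-1/2}/2)=o(1/k).\tag{6}$$

Take $t=\Pi\xi/4$, with the $\xi_d$ i.i.d. from $\nu_+$ or i.i.d. from $\nu_-$. Replace $t$ by $0$ if it is inadmissible. Change the law of one coordinate at a time, applying (6) with that coordinate set to zero. Outside an event of probability $o(1/k)$, every value of the changing coordinate gives
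$$\|\Pi\xi/4\|_\infty\le(1+\kappa^{1/4}+\kappa)/4\le\tfrac12$$
for large $m$. Lemma A.3 therefore yields $\mathrm{TV}\le4k\tau^{j/2}+o(1)=o(1)$.

By (6) and the law of large numbers, the price converges in probability to $\int\varphi(\xi/4)\,d\nu_\pm$. It is bounded, so (4) and (5) complete the proof. ∎

### B.3 Proposition 4.3 Proof

Put $\bar\pi=1/(k-1+e^\epsilon)$ and $\lambda=(e^\epsilon-1)\bar\pi$. For fixed $\epsilon$, $\lambda$ has order $1/k$. The function $g_d(s)=(\mathbf 1\{s=d\}-\bar\pi)/\lambda$ satisfies Lemma 4.1 with $v=2/(k\lambda^2)$. Hence $\mathcal E_{\rm grp}=O(\sqrt{8^m/n})$.

Conversely, $I_Q(\psi_c)=\lambda^2/(8k)=O(8^{-m})$. For $B<8$, Lemmas A.2(i) and A.4 apply to any pairing of the cube once $j$ and $m$ are large. ∎

### B.4 Theorem 4.4 Proof

**Step 1: Part (a).** Let $\rho_1=\tanh((1-1/m)\epsilon/2)$ and $\rho_2=\tanh(\epsilon/(2m))$. Set
$$g_d(S,A,b)=\frac{b\,\chi_A(d)}{\rho_2}\prod_l\frac{1+\rho_1S_ld_l}{1+\rho_1^2}.$$
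Given $D$, the first factor and the product are independent. The first has mean $\mathbf 1\{D=d\}$, and the product has mean $1$ when $D=d$. When $D$ is uniform, so is $S$, and thus $v=\rho_2^{-2}(1+\rho_1^2)^{-m}$.

Concavity gives $\rho_2\ge\rho/m$. The function $s\mapsto\ln(1+\tanh^2(s/2))$ is $1$-Lipschitz, so $(1+\rho_1^2)^m\ge e^{-\epsilon}(1+\rho^2)^m$. Apply Lemma 4.1.

**Step 2: Part (b).** Partition the cube into $k/2$ pairs. Use Lemma A.1 and the inequality $(a-b)^2\le a^2+b^2$ for $a,b\ge0$. Every private channel then satisfies
$$\sum_cI_Q(\psi_c)\le\frac{(1+\rho^2)^m}{16k}.$$
The values of $\tau$ in Lemma A.2(i) thus average at most $n/(4N_2)$ over the pairs. At least half are at most $n/(2N_2)\le k^{-2/j}/4$. These pairs are determined by the protocol before any data are drawn, so Lemma A.4 applies. ∎

### B.5 Theorem 4.5 Proof

**Step 1: Privacy.** The triangle inequality gives the ratio bound for the outputs $+$ and $-$. Their total probability $s(d)\le\frac12$ obeys the same bound. Writing $\Delta=\Delta(d,d')$,
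$$\frac{1-s(d)}{1-s(d')}\le1+\frac{(1-e^{-\Delta})s(d')}{1-s(d')}\le2-e^{-\Delta}\le e^\Delta.$$

**Step 2: Accuracy.** The statistic
$$g_{d_0}=\frac{4(\mathbf 1\{+\}-\mathbf 1\{-\})}{1-e^{-\epsilon_0}}$$
satisfies Lemma 4.1 with $v=8M(d_0)/(k(1-e^{-\epsilon_0})^2)$.

Use the seed to draw $R=\lceil\sqrt{n/(kM_{\max})}\rceil$ groups independently from $P^*$. Assign $\lfloor n/R\rfloor\ge n/(2R)$ people to the channel focused on each, and average the $R$ estimated group prices. The error is at most
$$\frac1{2\sqrt R}+\frac{48}{1-e^{-\epsilon_0}}\sqrt{\frac{RkM_{\max}}n}.$$
Since $R\le2\sqrt{n/(kM_{\max})}$, this proves (a).

**Step 3: Lower bound.** Take $\lfloor k/2\rfloor$ disjoint pairs. By Lemma A.2(ii), each is $\tau$-hidden with $\tau=5n/(kM_{\min})\le k^{-2/j}/4$. Lemma A.4 proves (b). ∎

### B.6 Theorem 4.6 Proof

**Step 1: Information.** Partition the cube into pairs $c=\{d_c,d_c'\}$. Let
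$$t=a\sum_c\xi_c(\mathbf 1_{d_c}-\mathbf 1_{d_c'}),\qquad a=\min\Big\{\frac14,\frac1{96}\sqrt{\frac{N_2}n}\Big\},$$
with $\xi$ uniform on $[-1,1]^{k/2}$.

By (3), the score for $\xi_c$ is $\sum_i\ell_{i,c}$, with $|\ell_{i,c}|\le2a\,\mathbb P_t(D_i\in c\mid z)$. Its summands are orthogonal. Indeed, for $i\ne i'$, independence given $z$ and then given the public data yields
$$\mathbb E_t\ell_{i,c}\ell_{i',c}=\mathbb E_t\,w_i(D_i)w_{i'}(D_{i'})=0.$$
By (2) and Lemma A.1, $\sum_c\ell_{i,c}^2\le72a^2(1+\rho^2)^m/k$. Hence, for every $\xi$, the Fisher informations $F_c(\xi)$ average at most $144a^2n/N_2$ over $c$.

**Step 2: Error.** Clip each estimate to $[\varphi(-a),\varphi(a)]$. This cannot increase its error, and the interval has length at most $a$. Put $\Phi_c(\xi)=\mathbb E_t\hat\mu(x,d_c)$. Cauchy–Schwarz gives $|\partial_c\Phi_c|\le\frac a2\sqrt{F_c}$.

Let $\xi'$ be $\xi$ with the sign of $\xi_c$ reversed. Then $|\Phi_c(\xi)-\Phi_c(\xi')|\le\int_{-1}^1|\partial_c\Phi_c|\,d\xi_c$. Averaged over $c$ and $\xi$, this is at most
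$$12a^2\sqrt{n/N_2}\le a/8.$$
The true group prices at $\xi$ and $\xi'$ differ by at least $a|\xi_c|/2$, which averages $a/4$. So the average absolute bias is at least $a/16$, and therefore $\mathcal E_{\rm grp}\ge a/16$. ∎
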